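\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}

\title{A Short Analysis of Distributed Clustering with Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Sadeqi Azer and Zhang showed that repeated uniform sampling produces a
small summary for $k$-means/median clustering with outliers, and that this
gives a constant-factor distributed algorithm with one round of communication.
We give a short, self-contained proof of their theorems. One union bound
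compares each radius chosen by the algorithm with an entry in the sorted list
of optimal distances, and summing over the points bounds the loss of the
summary. The proof covers both objectives at once, gives explicit constants,
and needs no lower bound on the number of outliers per site.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Large datasets are often spread over many machines, and they usually contain
some points that belong to no cluster. To cluster such data cheaply, each
machine can compress its share into a few weighted points and leave the choice
of centers and outliers to a central server. Chen, Sadeqi Azer and
Zhang~\cite{CSZ18} proposed a very simple compression procedure for this task.
In this paper we show that its guarantee has an equally simple proof.

The data lie in a metric space $(M,d)$, for instance a Euclidean space.
Evaluating a distance takes constant time, and a weighted point counts as one
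unit of communication. For $p\in\{1,2\}$ write
$\cost(A,Y)=\sum_{x\in A}d(x,Y)^p$.

\begin{definition}[$(k,t)$-means/median]
Given $X\subseteq M$ and integers $k\ge1$, $t\ge0$, choose at most $k$ centers
$C\subseteq M$ and at most $t$ outliers $O\subseteq X$ minimizing
$\cost(X\setminus O,C)$. The case $p=1$ is $(k,t)$-median, and the case $p=2$
is $(k,t)$-means.
\end{definition}

\noindent{\bf Computation Model.}
The $n$ input points are held by $s\le n$ sites, which know $n,s,k$ and $t$.
Every site sends one message to a coordinator, who then produces the answer.
In a \emph{random} partition each point goes to an independent, uniformly
chosen site. In an \emph{adversarial} partition the placement is arbitrary.

\medskip\noindent{\bf Our Contributions.}
We reprove both theorems of~\cite{CSZ18}: the guarantee for the summary
(Theorem~\ref{thm:summary}) and the guarantee for the distributed algorithm
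(Theorem~\ref{thm:main}).

The summary is built in rounds, each of which removes the points within some
radius of a random sample. The proof in~\cite{CSZ18} compares this radius with
the optimum of an auxiliary covering problem, using a Chernoff bound and a
weighted balls-and-bins lemma quoted from~\cite{MP04}. It then finds, for every
round, a set of points that are expensive in the optimal solution. These sets
overlap, so it splits the rounds into residue classes, makes the sets in each
class disjoint, bounds the number of deleted points by a geometric series, and
averages over the classes.

Our proof uses none of these steps. Let $a_1\ge a_2\ge\cdots$ be the distances
of the optimal solution's non-outliers to their centers. We make two
observations.
\begin{enumerate}
\item With high probability, a round that starts with $m$ points has radius at
most $2a_{\lceil m/8\rceil}$.
\item Hence the point removed $j$-th from the end moves by at most
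$2a_{\lceil j/8\rceil}$.
\end{enumerate}
The first bound depends on how many points remain, and not on which ones, so
there are no overlapping sets to separate. Summing the second over $j$ shows
that the loss is at most $16$ times the optimum for $(k,t)$-median, and $32$
times the optimum for $(k,t)$-means. The only result we quote is linear-time
selection, which enters only the running time.

The statements in~\cite{CSZ18} rest on two side assumptions made in the text of
that paper, and we remove both. The first, $t/s=\Omega(\log n)$, is unnecessary
for the same algorithm. The second, $k\ge\log n$, is what turns the summary
size $O(\max\{k,\log n\}\log n+t)$ into the stated $O(k\log n+t)$. For constant
$k$ the stated size bound fails for the algorithm as written. In
Section~\ref{sec:small} we obtain it for every $k$ by changing the sampling step.

\medskip\noindent{\bf Related Work.}
The summary of~\cite{CSZ18} adapts the successive sampling of Mettu and
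Plaxton~\cite{MP04}, and the proof outlined above follows theirs. Such layered
summaries are also used in dynamic clustering without
outliers~\cite{BCLP23,CFS26,F26}; Cruciani, Forster and Skarlatos~\cite{CFS26}
adapt the same lower bound on the optimum. We keep one geometric idea
from~\cite{MP04}: a sample in a ball of radius $R$ serves the entire ball
within distance $2R$.

Other charging arguments are known when there are no outliers. Ene, Im and
Moseley~\cite{EIM11}, building on Thorup~\cite{T05}, map badly served points
injectively to well served ones; their samples are larger by at least a
logarithmic factor. The idea of sorting the points by optimal cost and charging
the rounds to this order appears in the bicriteria analysis of Feldman and
Langberg~\cite{FL11}, where each round calls a robust-median routine. That is
the closest precedent we know for Lemma~\ref{lem:loss}. What we add is the
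direct bound on each radius by a single entry of the sorted list, which absorbs
the outliers at the same time.

Our remaining tools are standard. The union bound in Lemma~\ref{lem:radius} is
the usual one for hitting every large set of a finite family~\cite{BEHW87}.
Regarding outliers as extra centers is a familiar device (see,
e.g.,~\cite{GKL17}), as is keeping the best of several independent trials.
Lemma~\ref{lem:two-level} is the two-level argument of Guha et
al.~\cite{GMMMO03,GLZ17}, which we prove in full.

Guo and Li~\cite{GL18} and Grunau and Rozho\v{n}~\cite{GR20} later gave
distributed algorithms that avoid the additive $t$ in the communication. They
discard $(1+\epsilon)t$ points, so their results do not imply the theorems
considered here. We know of no earlier proof of these theorems other than the
one in~\cite{CSZ18}.

\section{Preliminaries}
\label{sec:prelim}

Table~\ref{tab:notation} collects the notation. Logarithms are binary, and
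$n\ge2$. The parameter $\kappa$ always refers to the size of the whole dataset,
even when the algorithm runs on a subset.

\begin{table}[!htb]
\centering
\begin{tabular}{|c|l|}
\hline
$X$, $n$ & the whole dataset and its size\\ \hline
$\kappa$ & $\max\{k,\lceil\log n\rceil\}$\\ \hline
$C^*$, $O^*$ & centers and outliers of a fixed optimal solution for $X$\\ \hline
$\opt$ & $\cost(X\setminus O^*,C^*)$\\ \hline
$d(x,Y)$ & $\min_{y\in Y}d(x,y)$\\ \hline
$B(S,A,\rho)$ & $\{x\in A: d(x,S)\le\rho\}$\\ \hline
\end{tabular}
\caption{Notation}
\label{tab:notation}
\end{table}

A \emph{summary} $Q$ of $A\subseteq X$ is given by a map $\sigma:A\to A$. It
consists of the points $q\in\sigma(A)$, with weights $|\sigma^{-1}(q)|$, and its
size is $|\sigma(A)|$. As a clustering instance, $Q$ is the multiset with one
copy of $\sigma(x)$ for each $x\in A$. As usual, a solution may discard any $t$
copies, and need not discard all copies of a point (see~\cite[Remark~1]{GLZ17}).
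Discarding $w$ copies of $q$ labels $w$ points of $\sigma^{-1}(q)$ as outliers.
Our bounds hold for any choice of these points.

\section{The Summary Construction}
\label{sec:summary}

We first treat a single machine, and turn to several sites in
Section~\ref{sec:distributed}.

\subsection{The Algorithm}

Algorithm~\ref{alg:summary} is the construction of~\cite{CSZ18}. It has two
constants: any $\beta\in[1/4,1/2)$, and a sufficiently large $\alpha$. For our
proof any integer $\alpha\ge17$ will do.

\begin{algorithm}[ht]
\DontPrintSemicolon
\SetKwInOut{Input}{Input}
\SetKwInOut{Output}{Output}
\Input{a set $A\subseteq X$, the number of centers $k$, an outlier budget $\tau\ge0$}
\Output{a summary $Q$ of $A$}
$X_0\gets A$, $i\gets0$\;
\While{$|X_i|>8\tau$}{
  form $S_i$ by $\alpha\kappa$ independent uniform draws from $X_i$\label{ln:sample}\;
  $\rho_i\gets\min\{\rho\ge0: |B(S_i,X_i,\rho)|\ge\beta|X_i|\}$\label{ln:radius}\;
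  for each $x\in B(S_i,X_i,\rho_i)$, let $\sigma(x)$ be a point of $S_i$ nearest to $x$\;
  $X_{i+1}\gets X_i\setminus B(S_i,X_i,\rho_i)$, $i\gets i+1$\;
}
$r\gets i$, and $\sigma(x)\gets x$ for each $x\in X_r$\;
\Return the summary $Q$ given by $\sigma$\;
\caption{\textbf{Summary-Outliers}$(A,k,\tau)$}
\label{alg:summary}
\end{algorithm}

\subsection{The Analysis}
\label{sec:analysis}

A summary is judged by how far it moves the points.

\begin{definition}[Information Loss]
If $Q$ is given by $\sigma:A\to A$, then
$\loss(Q)=\sum_{x\in A}d(x,\sigma(x))^p$.
\end{definition}

\begin{theorem}
\label{thm:summary}
On input $(X,k,t)$, Algorithm~\ref{alg:summary} takes time $O(\kappa n)$ and
returns a summary $Q$ of size $O(\kappa\log n+t)$, which is $O(k\log n+t)$ for
$k\ge\log n$. With probability at least $1-1/n^2$,
\[
\loss(Q)\le2^{p+3}\,\opt .
\]
The variant in Section~\ref{sec:small} has the same guarantees, with size
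$O(k\log n+t)$ for every $k$.
\end{theorem}

We analyze a run on a general input $(A,k,\tau)$, and compare it with a solution
that may have a few spare centers. This costs nothing and will be useful at the
sites. Before the run, fix any sets
\[
Y\subseteq M\ \text{ with }\ 1\le|Y|\le4\kappa,
\qquad
Z\subseteq A\ \text{ with }\ |Z|\le\tau .
\]
Let $a_1\ge a_2\ge\cdots$ be the distances $d(x,Y)$ for $x\in A\setminus Z$,
followed by zeros.

\begin{lemma}[radius]
\label{lem:radius}
With probability at least $1-|A|/n^3$, every round $i$ satisfies
$\rho_i\le2a_{\lceil|X_i|/8\rceil}$.
\end{lemma}

\begin{proof}
Condition on the run up to the start of round $i$. Put $m=|X_i|>8\tau$ and
$R=a_{\lceil m/8\rceil}$. Fewer than $m/8$ points of $A\setminus Z$ are farther
than $R$ from $Y$, and $|Z|<m/8$. So more than $3m/4$ points of $X_i$ are within
distance $R$ of $Y$. Group these points by their nearest point in $Y$, breaking
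ties arbitrarily. This gives at most $|Y|$ groups, each of diameter at most
$2R$, and they do not depend on $S_i$.

Suppose that $\rho_i>2R$. The groups that meet $S_i$ lie in $B(S_i,X_i,2R)$,
which has fewer than $\beta m<m/2$ points by the minimality of $\rho_i$. Hence
$S_i$ avoids some union of groups that has more than $m/4$ points. There are at
most $2^{|Y|}$ such unions, and each is avoided with probability at most
$(3/4)^{\alpha\kappa}$. Since $(3/4)^{17}<2^{-7}$,
\begin{equation}
\label{eq:union}
\Pr[\rho_i>2R]\le2^{|Y|}(3/4)^{\alpha\kappa}\le2^{4\kappa-7\kappa}\le n^{-3}.
\end{equation}
Every round removes a point, so a union bound over at most $|A|$ rounds
finishes the proof.
\end{proof}

\begin{lemma}[loss]
\label{lem:loss}
On the event of Lemma~\ref{lem:radius}, we have
$\loss(Q)\le2^{p+3}\,\cost(A\setminus Z,Y)$.
\end{lemma}

\begin{proof}
The sets $X_i$ are nested, so we can list $A$ as $x_1,x_2,\ldots$ in such a way
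that every $X_i$ is a prefix. If $x_j$ is removed in round $i$, then
$j\le|X_i|$, and therefore
\[
d(x_j,\sigma(x_j))\le\rho_i\le2a_{\lceil|X_i|/8\rceil}\le2a_{\lceil j/8\rceil}.
\]
The points of $X_r$ do not move. Each value of $\lceil j/8\rceil$ occurs for at
most eight indices $j$, so
$\loss(Q)\le8\sum_{\ell}(2a_\ell)^p=2^{p+3}\,\cost(A\setminus Z,Y)$.
\end{proof}

Taking $A=X$, $\tau=t$, $Y=C^*$ and $Z=O^*$ gives the loss bound of
Theorem~\ref{thm:summary}.

\medskip\noindent{\bf The running time and the size.}
Since $\beta\ge1/4$, we have $|X_i|\le(3/4)^i|A|$. Thus $r=O(\log n)$, and $Q$
has at most $\alpha\kappa r+8\tau=O(\kappa\log n+\tau)$ points. Round $i$
evaluates $O(\kappa|X_i|)$ distances. Its radius is the
$\lceil\beta|X_i|\rceil$-th smallest of the numbers $d(x,S_i)$, $x\in X_i$, and
an element of given rank among $N$ numbers can be found in time
$O(N)$~\cite{BFPRT73}. The total time is
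$O(\kappa\sum_i|X_i|)=O(\kappa|A|)$. This proves Theorem~\ref{thm:summary} for
Algorithm~\ref{alg:summary}.

\subsection{A Variant for Small $k$}
\label{sec:small}

Algorithm~\ref{alg:summary} itself cannot achieve size $O(k\log n+t)$ for all
$k$. Take $k=1$, $t=0$, and a large set $X$ whose pairwise distances are
distinct. While $|X_i|\ge\sqrt n$, a round removes exactly
$\lceil\beta|X_i|\rceil$ points, so there are $\Omega(\log n)$ such rounds. With
probability $1-o(1)$ none of them draws a point twice, and then $Q$ has
$\Omega(\log^2n)$ points.

The remedy is to split the sample and keep only its best part. In
Line~\ref{ln:sample}, take $L=\lceil\kappa/k\rceil$ independent samples of
$\alpha k$ draws each. Compute the radius of Line~\ref{ln:radius} for each
sample, and let $S_i$ be one with the smallest radius. For $k\ge\log n$ we have
$L=1$ and nothing changes.

Lemmas~\ref{lem:radius} and~\ref{lem:loss} hold for this variant whenever
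$|Y|\le k$. Indeed, by the argument for~\eqref{eq:union}, each sample has radius
greater than $2R$ with probability at most $2^k(3/4)^{\alpha k}\le2^{-3k}$. The
samples are independent given $X_i$, so $\Pr[\rho_i>2R]\le2^{-3kL}\le n^{-3}$.
The rest of the two proofs is unchanged. A round takes time
$O(Lk|X_i|)=O(\kappa|X_i|)$ as before, but it now adds at most $\alpha k$ points
to the summary. The size is therefore $O(k\log n+\tau)$, which completes the
proof of Theorem~\ref{thm:summary}.

\section{Distributed Clustering with Outliers}
\label{sec:distributed}

Let $A_1,\ldots,A_s$ be a random partition of $X$; adversarial partitions are
treated after the theorem. Algorithm~\ref{alg:distributed} is the protocol
of~\cite{CSZ18}. By its \emph{variant} we mean the protocol in which the sites
use the construction of Section~\ref{sec:small} with budget
$\tau=2t/s+3\kappa$.

\begin{algorithm}[ht]
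\DontPrintSemicolon
\SetKwInOut{Input}{Input}
\SetKwInOut{Output}{Output}
\Input{the set $A_j$ at site $j$, for $j=1,\ldots,s$}
\Output{at most $k$ centers $C$ and at most $t$ outliers $O$ for $X$}
site $j$ sends $Q_j=\text{Summary-Outliers}(A_j,k,2t/s)$ to the coordinator\;
the coordinator runs a $\gamma$-approximation algorithm for
$(k,t)$-means/median on $Q=Q_1\cup\cdots\cup Q_s$ and returns its solution\;
\caption{\textbf{Distributed-Clustering}$(A_1,\ldots,A_s,k,t)$}
\label{alg:distributed}
\end{algorithm}

The maps built at the sites combine into one map $\sigma:X\to X$. So $Q$ is a
summary of $X$, with $\loss(Q)=\sum_j\loss(Q_j)$. We bound this loss by
comparing every site directly with the global optimum.

\begin{lemma}[total loss]
\label{lem:total}
For Algorithm~\ref{alg:distributed} and for its variant,
$\loss(Q)\le2^{p+3}\,\opt$ with probability at least $1-2/n^2$.
\end{lemma}

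\begin{proof}
Let $t_j=|A_j\cap O^*|$. By independence,
$\E[2^{t_j}]=(1+1/s)^{|O^*|}\le e^{t/s}\le2^{2t/s}$. Markov's inequality gives
$\Pr[t_j>2t/s+3\kappa]\le2^{-3\kappa}\le n^{-3}$. As $s\le n$, with probability
at least $1-1/n^2$ all sites have $t_j\le2t/s+3\kappa$. Fix such a partition.

For Algorithm~\ref{alg:distributed}, form $Y_j$ by adding $\min\{t_j,3\kappa\}$
points of $A_j\cap O^*$ to $C^*$, and let $Z_j$ be the rest of $A_j\cap O^*$.
Then $|Y_j|\le4\kappa$ and $|Z_j|\le2t/s$. For the variant, take $Y_j=C^*$ and
$Z_j=A_j\cap O^*$, so that $|Y_j|\le k$ and $|Z_j|\le\tau$. In both cases
Lemmas~\ref{lem:radius} and~\ref{lem:loss} show that, with probability at least
$1-|A_j|/n^3$,
\[
\loss(Q_j)\le2^{p+3}\,\cost(A_j\setminus Z_j,Y_j)
\le2^{p+3}\,\cost(A_j\setminus O^*,C^*).
\]
The last step holds because $Y_j\supseteq C^*$ and the points of $Y_j$ cost
nothing. Over all sites, the right-hand sides sum to $2^{p+3}\,\opt$, and the
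failure probabilities sum to at most $1/n^2$.
\end{proof}

It remains to carry the coordinator's solution back to $X$.

\begin{lemma}[two levels]
\label{lem:two-level}
Let $Q$ be any summary of $X$. Let $C$ be the centers of a $\gamma$-approximate
solution for $Q$, and let $O\subseteq X$ be the points it labels as outliers.
Then
\[
\cost(X\setminus O,C)\le p\,\loss(Q)+p^2\gamma\,\bigl(\loss(Q)+\opt\bigr).
\]
\end{lemma}

\begin{proof}
For $p\in\{1,2\}$ and $u,v\ge0$ we have $(u+v)^p\le p\,(u^p+v^p)$. Together
with the triangle inequality, this gives the first and third lines of
\begin{align*}
\cost(X\setminus O,C)
&\le p\,\loss(Q)+p\sum_{x\in X\setminus O}d(\sigma(x),C)^p\\
&\le p\,\loss(Q)+p\gamma\sum_{x\in X\setminus O^*}d(\sigma(x),C^*)^p\\
&\le p\,\loss(Q)+p^2\gamma\,\bigl(\loss(Q)+\opt\bigr).
\end{align*}
The second line holds because one feasible solution for $Q$ uses the centers
$C^*$ and discards the copy $\sigma(x)$ for each $x\in O^*$.
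\end{proof}

\begin{theorem}
\label{thm:main}
For a random partition, Algorithm~\ref{alg:distributed} and its variant have
the following properties.
\begin{itemize}
\item With probability at least $1-2/n^2\ge1-1/n$, the output satisfies
$\cost(X\setminus O,C)=O(\gamma)\cdot\opt$. The factor is at most $16+17\gamma$
for $(k,t)$-median and $64+132\gamma$ for $(k,t)$-means.
\item There is one round of communication. Algorithm~\ref{alg:distributed}
sends $O(s\kappa\log n+t)$ weighted points, which is $O(sk\log n+t)$ for
$k\ge\log n$. The variant sends $O(sk\log n+t)$ for every $k$.
\item Site $j$ takes time $O(\max\{k,\log n\}\cdot|A_j|)$, and the coordinator
only runs the $\gamma$-approximation algorithm on $Q$.
\end{itemize}
\end{theorem}

\begin{proof}
For the first item, substitute Lemma~\ref{lem:total} into
Lemma~\ref{lem:two-level}. By Sections~\ref{sec:analysis} and~\ref{sec:small},
site $j$ takes time $O(\kappa|A_j|)$. It sends $O(\kappa\log n+t/s)$ points in
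Algorithm~\ref{alg:distributed}, and $O(k\log n+t/s+\kappa)=O(k\log n+t/s)$
points in the variant. Summing over the sites gives the communication bounds.
\end{proof}

The accompanying guarantees in~\cite{CSZ18} follow in the same way. On a single
machine, Theorem~\ref{thm:summary} and Lemma~\ref{lem:two-level} give the same
approximation factors with probability at least $1-1/n^2$. For an adversarial
partition, give every site the budget $\tau=t$, and use $Y_j=C^*$ and
$Z_j=A_j\cap O^*$ in Lemma~\ref{lem:total}. The first paragraph of its proof is
then not needed, and the term $t$ in the communication becomes $st$. Finally,
the augmented summary of~\cite{CSZ18} adds centers and reassigns each clustered
point to its nearest one. This cannot increase the loss, so the approximation
bounds hold for it too.

\end{document}
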